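# Identification Is No Harder Than Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much harder it is to name an accurate model of a stochastic process than to predict its output. We show that the answer is a constant factor. For every closed class of processes and every predictor, there is a deterministic rule that always holds a hypothesis from the class, and whose number of mind changes and cumulative Hellinger error are both O(1 + the error of the predictor). No prior, cardinality or dimension enters the bound. The proof uses the existence of small Condorcet winning sets.

We also prove an Occam theorem for a single time series. An efficient predictor and a minimum description length optimizer together give efficient identification, at the cost of one factor of the description length. For black-box algorithms this factor is necessary, up to a logarithm.

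## 1 Introduction

We consider an observer who watches one run of an unknown process $M^*$ from a known class $\mathcal M$. The observer may be asked to *predict*, that is, to forecast each bit by any means. Or the observer may be asked to *identify*, that is, to hold an accurate member of $\mathcal M$ at all times and to revise it seldom. Our subject is the gap between these tasks.

Evans, Rajagopalan and Vazirani [10] posed this problem for countable classes. Their Stubborn algorithm follows the minimum description length (MDL) hypothesis with some hysteresis. If $M^*$ has prior weight $\pi$, it changes its mind $O(1/\pi)$ times in expectation and makes $O(n^{2/3}\pi^{-1/3})$ excess mispredictions in $n$ steps. The Bayes predictor makes only $O(\sqrt{n\log(1/\pi)})$, so identification appeared to carry a large price. Poland and Hutter [20] showed that the error of MDL selection really can be of order $1/\pi$. Sampling from the posterior [19], or running a randomized expert algorithm that seldom switches [13], gives a much milder dependence on the prior.

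All these bounds measure the size of the class, which can be a poor guide to its difficulty. Consider the machines that write $\ell$ random bits $u$ and then repeat the bit $f(u)$ forever, where $f$ is any Boolean function. Every prior gives one of them $\log(1/\pi)\ge 2^\ell$, although a predictor need err only once. So the underlying question remains. If a class can be predicted well, for whatever reason, can it be identified equally well?

In on-line learning with adversarial inputs the answer is no. There are classes that can be predicted with one mistake, on which deterministic learners confined to the class err in every round [14] and randomized ones err $\Omega(\log n)$ times [9]. The closest positive results concern learning deterministic concepts from random or symmetric counterexamples [1, 7]. They compare the guess with the target symmetrically, an idea that we use too. Their bounds are in terms of the cardinality or the Littlestone dimension of the class.

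There is also a computational question. Occam's Razor [5] reduces learning to finding a short hypothesis that fits the data. The MDL problem was proposed in [10] as its stochastic counterpart, but the resulting guarantee is exponential in the description length. In general, a good off-line estimator cannot be efficiently converted into a good on-line one [12]. Voitovych, Shetty, Golowich and Rakhlin [23] show that a conditional simulator for the inputs, together with an optimization oracle, gives regret of order $\sqrt n$ for VC classes. They do not bound mind changes.

## 2 The Problem and Results

We charge an identification algorithm for three things:

- the number of times it changes its hypothesis;
- the cumulative error of its forecasts;
- the error of its current hypothesis on the *whole* record so far, so that the hypothesis must also account for the past.

Errors are measured in squared Hellinger distance. A bound on this error implies the bound on mispredictions studied in [10].

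Our main result, Theorem 1, says that all three charges can be kept within a constant factor of the error of any given predictor $P$, up to an additive constant. It holds with high probability at all times simultaneously, and it degrades gracefully when the true process lies outside $\mathcal M$. If the horizon is known, the class can be arbitrary. If not, the class must be closed, or a countable union of closed classes at a small additive cost.

The idea is to hold an election. The candidates are the hypotheses and the voters are the possible futures, weighted by $P$. Each future prefers the hypotheses that agree with $P$ for longer. Majority preference may be cyclic, so there need not be a best hypothesis. But there is always a committee of five that no candidate beats, and in particular $M^*$ does not beat it. We use the five members in turn. When all have failed, there is a constant probability that $P$ has also disagreed with $M^*$, and we charge the failures to $P$.

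Theorem 1 is an existence theorem, and we do not claim that its rule is computable in general. Our second result is algorithmic. Suppose $M^*$ has a description of $d$ bits and $P$ has total error $H$. Using $P$ and a solver for the MDL problem of [10], Theorem 7 achieves total cost $O(d(H+\log d))$ in polynomial time per step. Theorem 10 shows that black-box algorithms making polynomially many queries must pay $\Omega(dH/\log d)$.

## 3 Model

As in [10], a *source* $M$ is an infinite binary tree with probabilities on its edges. It gives a distribution $M[\cdot|u]$ on $\{0,1\}$ for every finite string $u$. A *predictor* is any source, whether or not it lies in $\mathcal M$. Under convergence of each edge probability the sources form a compact metrizable space, and *closed* refers to this topology. Finite classes are closed.

Write $x\preceq y$ if $x$ is a prefix of $y$. Let $M_x[y]$ be the product of the edge probabilities from $x$ to $y$, and let $M_x[F]$ be its sum over a prefix-free set $F$. We omit $x$ when it is empty. Logarithms are binary unless written $\ln$.

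For distributions $p,q$ let $h(p,q)=1-\sum_a\sqrt{p(a)q(a)}\in[0,1]$. We use the standard inequalities

$$h(p,r)\le 2h(p,q)+2h(q,r),\qquad \mathrm{TV}(p,q)\le\sqrt{2h(p,q)},\qquad h(p,q)\le \tfrac12\mathrm{KL}(p\|q). \tag{1}$$

For sources $M,N$ define

$$H(M,N;x,y)=\sum_{x\preceq u\prec y}h(M[\cdot|u],N[\cdot|u]).$$

Again we omit $x$ when it is empty. If the data are $x_1x_2\cdots$, we write $H_n(M,N)=H(M,N;x_1\cdots x_n)$.

An identification algorithm $G$ chooses $G_t\in\mathcal M$ after seeing $x_1\cdots x_{t-1}$, and uses it to forecast $x_t$. We also write $G$ for the source formed by these forecasts. Let $C_n$ count the times $2\le t\le n$ with $G_t\ne G_{t-1}$. If $Q$ produces the data, then

$$\mathrm{cost}_n=C_n+H_n(G,Q)+H_n(G_n,Q).$$

The last term evaluates the single hypothesis $G_n$ on all $n$ steps.

## 4 The Committee algorithm

Let $\mathcal M$ be the union of nonempty closed classes $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$. If $\mathcal M$ is itself closed, take them all equal to $\mathcal M$. Fix a predictor $P$, and put $\epsilon=1/32$.

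Fix a starting string $x$. A source $M$ is *spent* at $y\succeq x$ if $H(M,P;x,y)>\epsilon$. We say that $M$ *outlasts* a list $S$ at $y$ if every member of $S$ is spent at $y$ while $H(M,P;x,y)<\epsilon$.

A *committee* for a class $\mathcal K$ at $x$ is a list $S$ of five members of $\mathcal K$, with repetitions allowed, that has the following property. For each $M\in\mathcal K$, a path drawn from $P_x$ passes through a string at which $M$ outlasts $S$ with probability at most $1/2$. Lemma 3 shows that every nonempty closed class has a committee.

The algorithm runs in epochs $j=1,2,\ldots$. An epoch that starts at $x$ proceeds as follows.

- Let $\mathcal K_j=\{M\in\mathcal M_j: H(M,P;x)\le 2(j-1)\}$, and choose a committee $S$ for $\mathcal K_j$ at $x$.
- At each string $y$, guess the first member of $S$ that is not spent at $y$.
- When all members are spent, start the next epoch.

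Every epoch lasts at least one step. A member accumulates at most $\epsilon+1<2$ against $P$ from the start of the epoch through its last use. Hence

$$H_t(G_t,P)\le 2j\quad\text{if bit $t$ is forecast in epoch $j$}. \tag{2}$$

So the last guess of epoch $j$ belongs to $\mathcal K_{j+1}$. The classes $\mathcal K_j$ are therefore nonempty as well as closed, and the algorithm is well defined.

**Theorem 1** *Let any source $Q$ produce the data, and let $M\in\mathcal M_k$. There is a random variable $\xi\ge0$ with $\Pr(\xi>s)\le e^{-s}$ such that, with*

$$\Delta_n=k+H_n(P,Q)+H_n(M,Q)+\xi,$$

*the Committee algorithm satisfies the following for all $n$.*

*A. It changes its guess $O(\Delta_n)$ times in the first $n$ steps.*

*B. Both $H_n(G,Q)$ and $H_n(G_n,Q)$ are $O(\Delta_n)$. The expected number of mispredictions in excess of the optimal predictor is $O(\sqrt{n\,E\Delta_n})$.*

*The constants are absolute. If a horizon is fixed in advance, the same bounds can be achieved up to that horizon, with $k=1$, for every nonempty class.*

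The main case is $Q=M=M^*$, where $\Delta_n=k+H_n(P,M^*)+\xi$. Since a deterministic identification algorithm is itself a predictor, the two problems have the same minimax value up to constants.

**Corollary 2** *For a nonempty class $\mathcal M$ let*

$$\mathrm{pred}_n=\inf_P\sup_{M^*\in\mathcal M}E\,H_n(P,M^*),\qquad \mathrm{id}_n=\inf_G\sup_{M^*\in\mathcal M}E\,\mathrm{cost}_n,$$

*where $G$ is deterministic. Then $\mathrm{pred}_n\le\mathrm{id}_n=O(1+\mathrm{pred}_n)$.*

By (1) and the chain rule, $\mathrm{pred}_n$ is at most half the minimax coding redundancy of the class. So any class that can be compressed can be identified.

The two questions at the end of [10] concern one special case. Let $\mathcal M_j$ consist of the first $2^j$ machines, and let $P$ be the Bayes predictor. The theorem then gives $O(\log(1/\pi))$ expected changes and $O(\sqrt{n\log(1/\pi)})$ excess mispredictions. More generally, the $\mathcal M_j$ can be any finite sets, so $k$ can grow as slowly as we please with the index of $M^*$.

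The term $k$ cannot be dropped altogether. Let $M_i$ write $0$ in the first $i$ positions and $1$ afterwards, whatever the history. Repeating the last bit gives error at most $1$. But along $000\cdots$ any algorithm either changes its mind infinitely often or errs infinitely often. Each finite part of that run is the true run for all large $i$.

## 5 Resoluteness

This section proves part A. We first show that committees exist, using the following theorem of Nguyen, Song and Lin [18]. It improves the constants of [17, 8], and any constant would serve us.

**Fact.** *Suppose finitely many voters each strictly rank finitely many candidates. Then there is a set $S$ of at most five candidates such that no candidate outside $S$ is ranked above every member of $S$ by more than half the voters.*

The Fact extends to voters with real weights. Approximate the weights by rationals, and note that there are only finitely many choices of $S$.

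**Lemma 3** *Every nonempty closed class $\mathcal K$ has a committee at every $x$. If only strings of length at most $m$ count as places where $M$ may outlast $S$, every nonempty class has one.*

**Proof:** We begin with the second statement. Group the members of $\mathcal K$ by the set of strings of length at most $m$ at which they are spent. There are finitely many groups, and we take one candidate from each. The voters are the extensions $z$ of $x$ of length $m$, with weights $P_x[z]$. Voter $z$ ranks the candidates by how late they become spent along $z$, with "never" as best and ties broken arbitrarily.

Let $S$ be given by the Fact. If $M$ outlasts $S$ at a prefix of $z$, then $z$ ranks the representative of $M$ above every member of $S$. Such voters have total weight at most $1/2$.

Now let $\mathcal K$ be closed, and let $N_1,N_2,\ldots$ be dense in it. Let $S_m$ be a committee for $\{N_1,\ldots,N_m\}$ up to length $m$. By compactness, a subsequence of the $S_m$ converges to some $S\in\mathcal K^5$.

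Suppose some $M\in\mathcal K$ outlasts $S$ with probability greater than $1/2$. Then there is a finite prefix-free set $F$ with $P_x[F]>1/2$ such that $M$ outlasts $S$ at every $y\in F$. This is a finite system of strict inequalities between continuous functions of the edge probabilities. It remains true when $M$ is replaced by a nearby $N_i$, and $S$ by $S_m$ for large $m$ in the subsequence. This contradicts the choice of $S_m$. ■

The election is held under $P$, whereas the data come from $Q$. The next lemma connects the two. It is a pathwise form of a familiar property of Hellinger distance (compare [16, 12]).

**Lemma 4** *Let $F$ be a prefix-free set of extensions of $x$ such that $H(P,Q;x,y)\le\eta$ for all $y\in F$. Then $|Q_x[F]-P_x[F]|\le\sqrt{2\eta}$.*

**Proof:** We may assume that $\eta<1$ and that $F$ is finite, nonempty and not $\{x\}$. Let $T$ consist of the $u$ with $x\preceq u\prec y$ for some $y\in F$. Let $\Lambda\supseteq F$ consist of the children of members of $T$ that are not in $T$. Every path from $x$ meets $\Lambda$ exactly once. Also $H(P,Q;x,y)\le\eta$ for every $y\in\Lambda$, because its terms all occur in the sum for some member of $F$.

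For $u\in T$ put $h_u=h(P[\cdot|u],Q[\cdot|u])$, and define the distribution $V[a|u]=\sqrt{P[a|u]Q[a|u]}/(1-h_u)$. Then

$$\sum_{y\in\Lambda}\sqrt{P_x[y]Q_x[y]}=\sum_{y\in\Lambda}V_x[y]\prod_{x\preceq u\prec y}(1-h_u)\ge1-\eta .$$

So the distributions that $P_x$ and $Q_x$ induce on $\Lambda$ have $h\le\eta$, and (1) applies. ■

**Lemma 5** *Let $I_1,I_2,\ldots$ take values in $\{0,1\}$, with $\Pr(I_j=1\mid I_1,\ldots,I_{j-1})\le3/4$. There is a random variable $\xi\ge0$ with $\Pr(\xi>s)\le e^{-s}$ such that, for every $J$,*

$$J\le 8\bigl(\#\{j\le J:I_j=0\}+\xi\bigr).$$

**Proof:** Put $X_J=\sum_{j\le J}(I_j-7/8)$ and $\xi=\sup_{J\ge0}X_J$. Since $(1/4+3e/4)e^{-7/8}<1$, the sequence $e^{X_J}$ is a nonnegative supermartingale. The maximal inequality gives the tail bound. The displayed inequality is a rearrangement of $X_J\le\xi$. ■

**Proof of Theorem 1A:** Call epoch $j$ *wasted* if it starts at some $x$, ends at some $y$, and

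$$M\in\mathcal K_j,\qquad H(M,P;x,y)<\epsilon,\qquad H(P,Q;x,y)\le\epsilon .$$

Condition on the start $x$. The strings $y$ at which the epoch would end wasted form a prefix-free set $F$. At each of them $M$ outlasts the committee, so $P_x[F]\le1/2$. By Lemma 4,

$$Q_x[F]\le \tfrac12+\sqrt{2\epsilon}=\tfrac34 .$$

Thus Lemma 5 applies to the indicators of wasted epochs.

Let $J_n$ be the number of epochs completed by time $n$. Any of these that is not wasted falls under one of four cases.

1. It has $j<k$. There are at most $k-1$ such epochs.
2. It has $2(j-1)<H_n(M,P)$. There are at most $1+H_n(M,P)/2$.
3. It contributes at least $\epsilon$ to $H_n(M,P)$. There are at most $32H_n(M,P)$.
4. It contributes more than $\epsilon$ to $H_n(P,Q)$. There are at most $32H_n(P,Q)$.

By (1), $H_n(M,P)\le2H_n(M,Q)+2H_n(P,Q)$. Lemma 5 therefore gives

$$J_n\le8\bigl(k+66H_n(M,Q)+98H_n(P,Q)+\xi\bigr). \tag{3}$$

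Each epoch uses at most five hypotheses, so $C_n\le5(J_n+1)=O(\Delta_n)$.

For a fixed horizon, take every $\mathcal M_j$ equal to $\mathcal M$, use the second statement of Lemma 3, and count only the epochs that end within the horizon. ■

## 6 Reliability

**Proof of Theorem 1B:** Each committee member accumulates less than $2$ against $P$ while in use. So $H_n(G,P)\le10(J_n+1)$. By (2), $H_n(G_n,P)\le2(J_n+1)$. Hence (1) gives

$$H_n(G,Q)+H_n(G_n,Q)\le24(J_n+1)+4H_n(P,Q),$$

which is $O(\Delta_n)$ by (3).

Suppose the next bit has distribution $q$, and we predict the bit that is likelier under $p$. Our probability of error exceeds the optimum by at most $2\,\mathrm{TV}(p,q)\le\sqrt{8h(p,q)}$. By Cauchy–Schwarz, the expected total excess is at most $\sqrt{8n\,EH_n(G,Q)}$. ■

When the predictor has finite total error, the final hypothesis is right about the entire future, in the sense of Blackwell and Dubins [3]. Hutter [15] proved such a statement for MDL on countable classes.

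**Corollary 6** *Suppose $M^*\in\mathcal M$ produces the data and $H_\infty(P,M^*)<\infty$ almost surely. Then almost surely the algorithm settles on one hypothesis $\hat M$. Moreover, the total variation distance between the laws that $\hat M$ and $M^*$ give to the infinite continuation of $x_1\cdots x_t$ tends to $0$.*

**Proof:** By Theorem 1 the algorithm settles, and its final guess has $H_\infty(\hat M,M^*)<\infty$. The algorithm has only countably many possible guesses, so we may fix $\hat M$.

For $\eta>0$, let $E_t$ be the event that the steps after $t$ contribute more than $\eta$ to $H_\infty(\hat M,M^*)$. These events decrease with $t$. Put $x=x_1\cdots x_t$. For $s\le t$ we have $\Pr(E_t|x)\le\Pr(E_s|x)$, and by Lévy's zero-one law the right side tends to the indicator of $E_s$. So $\Pr(E_t|x)\to0$ almost surely on the event $H_\infty(\hat M,M^*)<\infty$.

By Lemma 4, every prefix-free set $F$ of extensions of $x$ satisfies

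$$M^*_x[F]\le\hat M_x[F]+\sqrt{2\eta}+\Pr(E_t|x).$$

Such sets determine the total variation distance. Let $t\to\infty$ and then $\eta\to0$. ■

## 7 An Occam principle

Now let $\mathcal M=\{M_1,M_2,\ldots\}$ and $|M_i|=\lceil\log i\rceil$, and fix $c\ge3$. The optimization problem of [10] is to minimize

$$\phi(M,z)=c|M|+\log(1/M[z])$$

for a given string $z$. Our algorithm is told an integer $d\ge2$ with $|M^*|\le d$. It may query the edge probabilities of $P$ and of any machine whose index it supplies. It may also call a fixed function $A$ satisfying

$$\phi(A(z),z)\le\min_M\phi(M,z)+d.$$

Queries, calls, biased coin flips and real arithmetic (including square roots) have unit cost.

**Theorem 7** *There is a randomized identification algorithm that spends time polynomial in $t$ and $d$ on step $t$, and that satisfies, for every $n$,*

$$E\,\mathrm{cost}_n=O\bigl(d\,(E\,H_n(P,M^*)+\log d)\bigr).$$

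*The constant depends only on $c$.*

Suppose that the machines can be evaluated, and the MDL problem approximated, in polynomial time. Then efficient identification at cost polynomial in $d$ is *equivalent* to efficient prediction with error polynomial in $d$. One direction is the theorem, applied to each fixing of the predictor's coins if it has any. The other holds because an identification algorithm is a predictor.

### 7.1 The Rehearsal algorithm

The algorithm uses $P$ to imagine a future, and fits a machine to the real past followed by that future. Imagined futures are also used in random playout [21, 23] and in martingale posteriors [11].

Put $D=\lceil2c+14\rceil d$ and $B=2D+2$. The first $2^d$ steps are divided into *phases* $j=1,2,\ldots$. Suppose phase $j$ starts at $x$, and put $m=\min\{(|x|+2)^2,2^d\}$. A proper extension $z$ of $x$ *passes* if

$$|z|<m,\qquad |A(z)|\le D,\qquad H(A(z),P;x,z)\le B,\qquad H(A(z),P;x)\le2jB. \tag{4}$$

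The first string that fails along a path from $x$ is a *leaf*. The phase ends when the data reach a leaf.

Each leaf $z$ has a *label* $W(z)$. If the parent $y$ of $z$ is not $x$, the label is $A(y)$. Otherwise it is the last guess of the previous phase, or $M_1$ if $j=1$.

A phase consists of *rounds*. A round that starts at $u$ proceeds as follows.

- Simulate $P$ from $u$ until a leaf is reached, and guess its label $W'$.
- Keep $W'$ until the data reach a string $y$ that is a leaf or has $H(W',P;u,y)\ge1$.

We claim that every leaf $z$ of phase $j$ satisfies

$$|W(z)|\le D,\qquad H(W(z),P;x,z)\le B+1,\qquad H(W(z),P;x)\le2jB. \tag{5}$$

For a label $A(y)$ this follows from (4). A guess accumulates less than $2$ during its round, and the start of the round is a prefix of the simulated leaf. So (5) implies

$$H_t(G_t,P)\le2jB+(B+1)+2\le2(j+1)B \tag{6}$$

throughout phase $j$. This gives (5) for the inherited label in phase $j+1$, and the claim follows by induction.

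After $2^d$ steps, exhaustive search takes polynomial time. From then on we use a marking rule in the style of [6]. Put the $2^d$ machines with $|M|\le d$ in a uniformly random order, once. At the string $y$, guess the first of those that minimize $\lfloor H(M,P;y)\rfloor$.

Step $t\le 2^d$ needs at most one simulation, to length at most $(t+2)^2$. So the running time is as claimed.

### 7.2 Analysis

We first show that $A$ fits the past well. The argument is the standard one for MDL estimators [2].

**Lemma 8** *With probability at least $1-2^{-d}$, every prefix $z$ of the data has $|A(z)|\le D$ and $H(A(z),M^*;z)\le D$.*

**Proof:** Since $(1-h)e^h\le1$, the sum

$$\sum_M2^{-5|M|/4}\sqrt{M[z]/M^*[z]}\;e^{H(M,M^*;z)}$$

is a nonnegative supermartingale along the data. Its initial value is at most $\sum_i i^{-5/4}\le5$. So with probability at least $1-2^{-d}$ it never exceeds $5\cdot2^d$.

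For $M=A(z)$ we have $M[z]/M^*[z]\ge2^{c|M|-(c+1)d}$. Keeping only this term and using $c\ge3$, we get

$$|M|/4+H(M,M^*;z)\le(c+1)d/2+d+\log5\le D/4. \qquad ■$$

The next lemma shows that a machine fitted to an imagined future is useful on the real one. In each round, either we learn about the label of the real leaf, or that label uses up part of its error budget. The accounting resembles the analyses of posterior sampling in [19, 22].

**Lemma 9** *Suppose that from the start of some round the data follow $P$. Then the expected number of rounds left in the phase is at most $3(D+B+2)$.*

**Proof:** Let $Z$ be the leaf that the data will reach, and let $W=W(Z)$. For a node $v$, let $\mathrm{Ent}(v)$ be the entropy, in nats, of the label of a leaf drawn from $P_v$. By (5), $0\le\mathrm{Ent}(v)\le D$.

Consider a round that starts at $u$, guesses $W'$ and ends at $Y$. Given the past, $W'$ has the same law as $W$ and is independent of $Z$. Given also $Y$, the rest of the path follows $P_Y$. Hence the mutual information between $W$ and $Y$ is

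$$I=\mathrm{Ent}(u)-E\,\mathrm{Ent}(Y).$$

Let $\mathcal E(N)$ be the event that $Y$ is a leaf or $H(N,P;u,Y)\ge1$. It says that the guess $N$ would have been dropped no later than $W'$. Let $W''$ be a further independent copy of $W'$. By the symmetry between $W'$ and $W''$, we have $\Pr\mathcal E(W'')\ge1/2$.

The law of $(W'',Y)$ is the product of the marginals of $(W,Y)$. So Pinsker's inequality gives

$$\Pr\mathcal E(W)\ge\tfrac12-\sqrt{I/2}\ge\tfrac38-I .$$

Now sum $\Pr\mathcal E(W)+I\ge3/8$ over the rounds, whose number is bounded by $m$. The information terms telescope, and total at most $D$ in expectation. By (5), the event $\mathcal E(W)$ occurs in at most $B+1$ rounds before the last. So the expected number of rounds is at most $\frac83(D+B+2)$. ■

**Proof of Theorem 7:** Write $H_n=H_n(P,M^*)$. By (1), it suffices to bound the cost with errors measured against $P$.

*Counting phases.* Assume the event of Lemma 8, and consider the phases completed by time $n$. None of them ends by failing the second test in (4).

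- Each phase that fails the first test, except the one ending at $2^d$, raises the time to at least $4$ and at least squares it. There are at most $\log d+1$ such phases in all.
- If the third test fails, then $B<2D+2H(P,M^*;x,z)$ by (1). So the phase contributes more than $1$ to $H_n$.
- If the fourth test fails, then $2jB<2D+2H_n$, so $j<H_n$.

Thus at most $2H_n+\log d+1$ phases are completed.

*Counting rounds.* Divide each phase into *blocks* of $r=6(D+B+2)$ rounds, the last block possibly shorter. Call a block wasted if it does not finish its phase and contributes at most $\epsilon$ to $H(P,M^*)$.

Condition on the past at the start $u$ of a block. By Lemma 9 and Markov's inequality, the block would be wasted with probability at most $1/2$ if the data followed $P$. For each fixing of the algorithm's coins, the strings at which it ends wasted form a prefix-free set to which Lemma 4 applies. Averaging over the coins, it is wasted with probability at most $3/4$ under $M^*$.

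A completed block that is not wasted either finishes a phase or contributes more than $\epsilon$ to $H_n$. By Lemma 5, on the event of Lemma 8 the number of blocks completed by time $n$ is at most

$$8(34H_n+\log d+1+\xi).$$

Each block has $O(d)$ rounds, and each round costs at most one change and less than $2$ in error. By (6), the error in hindsight is $O(d(H_n+\log d))$. If the event of Lemma 8 fails, the first $2^d$ steps cost at most $3\cdot2^d$, which adds at most $3$ to the expectation. This proves the bound for the first $2^d$ steps.

*Later steps.* Fix the data, which are independent of the random order. The minimum $\ell$ of $\lfloor H(M,P;y)\rfloor$ never decreases, and up to time $n$ it is at most $H_n$. While it has a given value $\ell$, we guess the first member of the shrinking set $\{M:H(M,P;y)<\ell+1\}$.

List the machines in reverse order of leaving this set, breaking ties in a fixed way. The $i$th can be guessed at this level only if it comes first, in the random order, among the first $i$ on the list. This has probability $1/i$. So the expected number of guesses at each level is at most $1+d$.

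Each such guess is held for one interval, during which it accumulates less than $2$. Finally $H_n(G_n,P)\le H_n+2$. The later steps therefore cost $O(d(H_n+1))$ in expectation. ■

### 7.3 The factor $d$ is necessary

Call an algorithm *black-box* if it learns about $\mathcal M$ only through edge queries and calls to $A$. We let $A$ be the exact minimizer, with ties going to the least index. The construction below uses a chain of secret keys, as in Blum's separation of mistake-bound from PAC learning [4].

**Theorem 10** *Let $q,R\ge2$, $L=\lceil\log2q\rceil$, $b\ge RL$ and $n=R(L+b)$. There are a predictor $P$ and a random pair $(\mathcal M,M^*)$, with $|M^*|\le4b+1$ and $H_\infty(P,M^*)\le RL$, for which the following holds. Every black-box algorithm that makes at most $q$ queries, calls and guesses in its first $n$ steps has*

$$E\,H_n(G,M^*)\ge(R-1)b/7 .$$

With $d=4b+1$ and $H=RL$, this is $\Omega(dH/\log q)$. In particular, take $R=\lfloor b/L\rfloor$ and $q$ polynomial in $d$. Then the error is $\Omega(d^2/\log d)$, on classes for which Theorem 1 gives $O(d)$.

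**Proof:** Divide the first $n$ positions into $R$ segments. Each consists of a *key field* of $L$ bits followed by a *data field* of $b$ bits. All sources write zeros after position $n$, and $P$ flips fair coins until then. Draw independent uniform keys $w_1,\ldots,w_R\in\{0,1\}^L$. The machines are as follows.

- $M^*$ writes $w_i$ in key field $i$, and fair coins in the data fields. Its index has binary expansion $1w_1\cdots w_R1^{3b}$. Its *rank* is $R+1$.
- For $1\le i\le R$ and $y\in\{0,1\}^b$, the machine $M_{i,y}$ has rank $i$ and index $1w_1\cdots w_iy$. It flips fair coins in all key fields. In data field $i'\le i$, provided the first $i'$ key fields of the history are correct, it flips fair coins if $i'<i$ and writes $y$ if $i'=i$. Everywhere else it writes zeros.
- Every other index, including $1$, denotes a machine of rank $0$. It flips fair coins in the key fields and writes zeros elsewhere.

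The bounds on $|M^*|$ and $H_\infty(P,M^*)$ are immediate.

Suppose the first $i<R$ key fields of a string $z$ are complete and correct, and the next is not. We claim that $A(z)$ has rank at most $i$. Let $N=M_{i,y}$, where $y$ extends the contents of data field $i$ in $z$. If $i=0$, let $N$ be the machine of index $1$.

A machine $M_{i',y'}$ with $i'>i$ agrees with $N$ along $z$, except in data field $i$, where $N$ has probability one. It also has a longer index, so it loses to $N$. If $M^*[z]>0$, then $z$ stops before completing key field $i+1$, and so $M^*[z]\le2^{RL}N[z]$. Since $|M^*|-|N|\ge2b>RL$, the machine $M^*$ also loses. This proves the claim. It follows that $A(z)$ is determined by $z$ and $w_1,\ldots,w_i$.

Fix $1\le i<R$, and follow the run to the end of segment $i$. Say that a call to $A$ *hits* if its argument has $w_{i+1}$ in key field $i+1$. Say that an edge query or a guess hits if its index has $w_{i+1}$ in the $L$ places following the first $1+iL$. Every index of rank above $i$ hits.

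Until the first hit, the data and all answers can be generated without knowing $w_{i+1}$. Each action tests at most one value of this key. So a hit occurs with probability at most $q2^{-L}\le1/2$.

If there is no hit, every guess made in data field $i$ has rank at most $i$, and is therefore deterministic there. But $M^*$ flips fair coins there. Each of these $b$ steps costs $1-1/\sqrt2>2/7$. Summing over $i$ gives the theorem. ■

## 8 Open questions and other work

Theorems 7 and 10 nearly determine what the MDL problem for a single string can do. A stronger optimization problem, such as fitting one machine to many imagined futures at once, escapes Theorem 10. Is there a natural one that gives the constant factor of Theorem 1 in polynomial time? We also do not know whether the bound of Theorem 7 can be achieved without being told $d$.

Our observer is passive. If the current hypothesis is used to choose experiments, then each candidate faces its own electorate, and the voting argument fails. The lower bounds for adversarial inputs [14, 9] suggest that some price must then be paid. It would be interesting to determine that price for experiments chosen by the observer.

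## References

[1] D. Angluin and T. Dohrn, The power of random counterexamples, *Proc. ALT*, 2017.

[2] A. Barron and T. Cover, Minimum complexity density estimation, *IEEE Trans. Inform. Theory* 37, 1991.

[3] D. Blackwell and L. Dubins, Merging of opinions with increasing information, *Ann. Math. Statist.* 33, 1962.

[4] A. Blum, Separating distribution-free and mistake-bound learning models over the Boolean domain, *SIAM J. Comput.* 23, 1994.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Occam's Razor, *Inform. Processing Letters* 24, 1987.

[6] A. Borodin, N. Linial and M. Saks, An optimal on-line algorithm for metrical task system, *J. ACM* 39, 1992.

[7] M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim, Learning from equivalence queries, revisited, arXiv:2604.04535, 2026.

[8] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang, Six candidates suffice to win a voter majority, *Proc. STOC*, 2025.

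[9] Z. Chase and I. Mehalel, Optimal randomized proper online learning, arXiv:2609.21445, 2026.

[10] W. Evans, S. Rajagopalan and U. Vazirani, Choosing a reliable hypothesis, *Proc. COLT*, 1993.

[11] E. Fong, C. Holmes and S. Walker, Martingale posterior distributions, *J. Royal Statist. Soc. B* 85, 2023.

[12] D. Foster, Y. Han, J. Qian and A. Rakhlin, Online estimation via offline estimation: an information-theoretic framework, *Proc. NeurIPS*, 2024.

[13] S. Geulen, B. Vöcking and M. Winzen, Regret minimization for online buffering problems using the weighted majority algorithm, *Proc. COLT*, 2010.

[14] S. Hanneke, R. Livni and S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, *Proc. COLT*, 2021.

[15] M. Hutter, Discrete MDL predicts in total variation, *Proc. NIPS*, 2009.

[16] T. S. Jayram, Hellinger strikes back: a note on the multi-party information complexity of AND, *Proc. RANDOM*, 2009.

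[17] Z. Jiang, K. Munagala and K. Wang, Approximately stable committee selection, *Proc. STOC*, 2020.

[18] T. Nguyen, H. Song and Y.-S. Lin, A few good choices, arXiv:2506.22133, 2025. See also the exposition by M. Charikar, P. Ramakrishnan and K. Wang, arXiv:2606.14666.

[19] J. Poland, Consistency of discrete Bayesian learning, *Theoret. Comput. Sci.* 405, 2008.

[20] J. Poland and M. Hutter, Asymptotics of discrete MDL for online prediction, *IEEE Trans. Inform. Theory* 51, 2005.

[21] A. Rakhlin, O. Shamir and K. Sridharan, Relax and randomize: from value to algorithms, *Proc. NIPS*, 2012.

[22] D. Russo and B. Van Roy, An information-theoretic analysis of Thompson sampling, *J. Machine Learning Research* 17, 2016.

[23] S. Voitovych, A. Shetty, N. Golowich and A. Rakhlin, Learning with simulators: no regret in a computationally bounded world, arXiv:2606.13576, 2026.
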